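# On an Iterated Transformation Technique for Regression under an Unknown Elliptic Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives minimax rates, for integrated squared error in the interior of the design region, when a bounded regression function of $d$ variables satisfies $\Delta m=F(m)$. Both the boundary values and the $\beta$-Hölder function $F$ are unknown. For $\beta\ge d-1$, an estimator that repeatedly transforms the design by its own fit attains the one-dimensional rate $n^{-(2\beta+4)/(2\beta+5)}$, with no monotonicity or other condition on critical points. This rate is optimal, and no linear smoother attains it when $d\ge2$. In the plane the minimax exponent is found for every $\beta$, and it changes form at $\beta=(\sqrt5-1)/2$. As $d$ grows, the exponent stays away from zero if and only if $\beta\ge1$.

**Key Words :** Transformation of the design; Minimax rate; Semilinear elliptic equation; Critical values.

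## 1. INTRODUCTION

A regression function of one variable with four derivatives can be estimated with mean squared error of order $n^{-8/9}$ by higher order kernels or by local cubic fitting. With $d$ variables the best order is $n^{-8/(8+d)}$ (Stone, 1982). Faster rates require some structure, such as an additive or a composite form (e.g. Juditsky, Lepski and Tsybakov, 2009).

Park *et al.* (1997) reached $n^{-8/9}$ by regressing the responses on a pilot fit. Kim and Park (1996) proved the bias reduction of one version for monotone $m$, and reported data on which non-monotonicity spoils it. Iterated transformations of a similar kind were used for densities by Ruppert and Cline (1994) and Hössjer and Ruppert (1995).

The role of monotonicity is best seen in $d$ variables. A local linear pilot with a spherically symmetric kernel has leading bias proportional to the Laplacian $\Delta m$. A second stage that sees $x$ only through the pilot can be expected to remove this bias only if

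$$\Delta m=F(m)\quad\text{for some function }F.\tag{1.1}$$

For $d=1$, every smooth strictly monotone $m$ satisfies (1.1), with $F=m''\circ m^{-1}$. If $m$ has four bounded derivatives and $m'$ stays away from zero, then $F$ has two. For $d\ge2$, (1.1) describes equilibria of reaction and diffusion, and stream functions of steady ideal flows in the plane. Its solutions may have peaks, saddles and ridges. We ask how well $m$ can be estimated from (1.1) alone.

The closest earlier work concerns other kinds of equations. Goldenshluger and Nemirovski (1997) treated signals that nearly satisfy an unknown linear equation with constant coefficients. Nickl, van de Geer and Wang (2020) treated elliptic equations whose unknown coefficient is a function of $x$, and their rates depend on $d$. Doumèche (2026) obtained minimax rates when $m$ nearly satisfies a given equation. Recovery of a nonlinearity from noiseless boundary measurements was studied by Beretta and Vogelius (1991) and Johansson, Nurminen and Salo (2023), among others. We know of no minimax result for (1.1).

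We show that an iterated transformation attains the optimal rate for a wide range of $d$ and $\beta$. In particular, if $F$ has two bounded derivatives, the minimax rate is still $n^{-8/9}$ in dimensions two and three. The same holds in every dimension if the critical points are uniformly nondegenerate. Linear smoothers cannot improve on $n^{-8/(8+d)}$. The main difficulty lies at the critical points, where many design points are mapped to nearly the same value. Section 2 defines the estimator and states the results, together with the range of $\beta$ left open when $d\ge3$. Section 3 contains the proofs.

## 2. THE ESTIMATOR

We observe independent and identically distributed pairs

$$Y_i=m(X_i)+\epsilon_i,\qquad i=1,\dots,n,$$

with $X_i\in\Omega=(-3,3)^d$ and $|m|\le1$. The error is measured on $D=(-1,1)^d$. We also write $\Omega'=(-5/2,5/2)^d$.

For $\beta>0$, let $\mathcal H$ be the unit Hölder ball on $[-1,1]$. Its members have derivatives of orders $0,\dots,\lceil\beta\rceil-1$ bounded by one, the last being Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant one. Let $Gf$ be the solution of $\Delta u=f$ on $\Omega$ with zero boundary values. Fix a smooth $\chi$ with $0\le\chi\le1$, equal to one on $(-2,2)^d$ and supported in $(-9/4,9/4)^d$.

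Suppose the transformation $x\mapsto m(x)$ were known. Under (1.1), $m-G[\chi F(m)]$ is harmonic on $(-2,2)^d$, and harmonic functions need few parameters in the interior. What remains is a linear problem for the univariate function $F$. We therefore put the current fit in place of $m$, solve the linear problem, and repeat.

The basic tool is the modified least squares fit of Forster and Warmuth (2002). Take a finite-dimensional space $V$ of functions, $l$ observations and a point $x$. Let $(\Pi_{ij})_{0\le i,j\le l}$ be the orthogonal projection onto $\{(f(x),f(X_1),\dots,f(X_l)):f\in V\}$, and put

$$\hat f_V(x)=(1-\Pi_{00})\sum_{i=1}^l\Pi_{0i}Y_i.\tag{2.1}$$

For a tuning exponent $\gamma>0$, set $J_k=\lceil2^{k/(2\gamma+1)}\rceil$, and let $D_k$ be the open cube about the origin with half-side $1+1/(k+1)$. Let $\mathcal P_J$ be the space of piecewise polynomials of degree less than $q=\lceil d(\beta+2)\rceil+1$ on the partition of $\Omega$ into $\lceil J^{1/d}\rceil^d$ equal cubes. Start from $\hat m_0=0$. Stage $k\ge1$ uses $2^k$ new observations and has two steps.

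1. Form the family $\mathcal K_k=\{G[\chi H(\hat m_{k-1})]:H\in\mathcal H\}$. Choose a space $U_k$ of dimension at most $J_k$ that minimizes $\sup_{f\in\mathcal K_k}\operatorname{dist}_{L^2(D_k)}(f,U_k)$ to within $J_k^{-\gamma}$.
2. Let $V_k=U_k+\mathcal P_{J_k}$, with all functions set to zero off $D_k$. Compute (2.1) and truncate it to $[-1,1]$. This gives $\hat m_k$.

The first step can be made measurable by searching a countable dense family of spaces. The final estimator $\hat m$ is the last $\hat m_k$ that the sample allows.

The technical assumptions, and the conditions that define our classes, are:

(i) $X_i$ has a density, possibly unknown, that is bounded and bounded away from zero on $\Omega$;

(ii) $E(\epsilon_i|X_i)=0$ and $E(\epsilon_i^2|X_i)\le\sigma^2$;

(iii) $|m|\le1$, and (1.1) holds weakly on $\Omega$ for some $F$ with $F/L\in\mathcal H$;

(iv) for $0<r\le1/M$, the set $\{x\in\Omega':|\nabla m(x)|\le r\}$ can be covered by $M/r$ balls of radius $r$.

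Here $L>0$ and $M>12\sqrt d$ are fixed. Let $\mathcal M$ be the class defined by (iii), and $\mathcal M'$ the subclass that also satisfies (iv). Condition (iv) holds for a suitable $M$ if $|\nabla m|+|\det\nabla^2m|$ is bounded away from zero, because $\nabla m$ is then locally bi-Lipschitz where it is small. Define

$$\gamma^*=\min\Big\{\beta+2,\ \frac2{d(1-\beta)_+}\Big\},\qquad\gamma_0=\min\Big\{\beta+\frac2d,\ \frac2{d(1-\beta)_+}\Big\},$$

where $2/0=\infty$, and put $\beta_*=(\sqrt5-1)/2$.

**Theorem.** *Assume (i) and (ii).*

*(A) For all $d$ and $\beta$, the estimator with $\gamma=\gamma_0$ satisfies, for every $m$ with $|m|\le1$,*

$$E\int_D(\hat m-m)^2\le C\inf_{m^\circ\in\mathcal M}\int_\Omega(m-m^\circ)^2+Cn^{-2\gamma/(2\gamma+1)}.\tag{2.2}$$

*(B) The estimator with $\gamma=\gamma^*$ satisfies (2.2) in each of the following cases:*

- *(a) $d=1$, or $d=2$ and $\beta\ne\beta_*$;*
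- *(b) $d\ge3$ and $\beta\le1-2/d$;*
- *(c) $d\ge3$ and $\beta\ge\min(d-1,\ d/2+2)$;*
- *(d) $d$ is arbitrary, $\beta\ge1$, and $\mathcal M$ is replaced by $\mathcal M'$.*

*(C) Let the errors be $N(0,\sigma^2)$, with $\sigma>0$, and independent of the design. For all $d$ and $\beta$, every estimator has maximal risk at least $cn^{-2\gamma^*/(2\gamma^*+1)}$ over $\mathcal M$. For $\beta\ge1$ the same holds over $\mathcal M'$.*

*(D) With the errors of (C), every estimator that is linear in the responses has maximal risk at least $cn^{-(2\beta+4)/(2\beta+4+d)}$ over $\mathcal M'$.*

*The positive constants $c$ and $C$ do not depend on $n$ or $m$.*

Thus the minimax rate is $n^{-2\gamma^*/(2\gamma^*+1)}$ in all cases of (B), with no logarithmic factor. In the plane it is

$$n^{-(2\beta+4)/(2\beta+5)}\quad(\beta>\beta_*),\qquad\qquad n^{-2/(3-\beta)}\quad(\beta<\beta_*).$$

At $\beta_*$ the two expressions agree. They give the rate there up to a factor $n^{o(1)}$, since (B) applies to every smaller $\beta$.

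For $\beta\ge1$, (A) gives a rate faster than $n^{-2/3}$ in every dimension. For $\beta<1$, (C) shows that the exponent tends to zero as $d$ grows. Lipschitz continuity of $F$ is therefore the threshold for an exponent that does not degenerate.

For $d\ge3$ and $1-2/d<\beta<\min(d-1,d/2+2)$, we do not determine the exact rate over $\mathcal M$, and have only the bounds (A) and (C). We take $\beta$ as known, and we do not study the cost of computing $U_k$.

To illustrate, take $\beta=2$ and $d=3$. For $L\ge3$ the class contains $\sin x_1\sin x_2\sin x_3$, and also $\cos x_1$, which has a plane of critical points. The risk of $\hat m$ is $O(n^{-8/9})$ uniformly over the class. Higher order kernels, local polynomials and double smoothing, with tuning that does not depend on the responses, have maximal risk at least of order $n^{-8/11}$.

## 3. LEMMAS AND PROOFS

Constants never depend on $m$, $H$, $J$ or $n$. We write $\|\cdot\|_S$ for the norm of $L^2(S)$, and omit $S=\Omega$. The operator $G$ is self-adjoint, with $\|\nabla^2Gf\|\le\|f\|$ and $\sup|Gf|\le C\sup|f|$. We use the standard interior estimates for Poisson's equation (Gilbarg and Trudinger, 2001). They give $|\nabla m|+|\nabla^2m|\le C$ on $\Omega'$ for $m\in\mathcal M$.

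Two further facts will be useful. First, if $\varphi$ is orthogonal to the affine functions on each cube of a grid of mesh $\ell$, Poincaré's inequality gives, on the union of the cubes,

$$\|\varphi\|+\ell\|\nabla\varphi\|\le C\ell^2\|\nabla^2\varphi\|.\tag{3.1}$$

Second, extend $H\in\mathcal H$ to a compactly supported function with bounded Hölder norm. Expand it in continuous, compactly supported wavelets with more than $\beta+2$ vanishing moments (Daubechies, 1992). For each scale $w=1,1/2,\dots$ there are $O(1/w)$ terms, each of supremum $O(w^\beta)$; the scaling functions are counted at $w=1$. The first two primitives of a wavelet have compact support. Hence any sum $h=h^{[0]}$ of terms of one scale $w<1$ has successive primitives with

$$\sup|h^{[i]}|\le Cw^{\beta+i},\qquad i=0,1,2.\tag{3.2}$$

**Lemma 1.** *(Risk of one regression step.)* With $P_X$ the design distribution,

$$E\int(\hat f_V-m)^2dP_X\le\inf_{f\in V}\int(f-m)^2dP_X+4(1+\sigma^2)\,l^{-1}\dim V.$$

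**Proof.** The argument is that of Forster and Warmuth (2002). Add an independent pair $(X_0,Y_0)$. Let $\hat\epsilon_i$ be the least squares residuals from all $l+1$ pairs, and put $\pi_i=\Pi_{ii}$. When (2.1) predicts $Y_i$ from the other pairs, its error is

$$(1-\pi_i)\hat\epsilon_i+\pi_i(2-\pi_i)Y_i.$$

By convexity, the square of this is at most $\hat\epsilon_i^2+4\pi_iY_i^2$. Now average over $i$ and use exchangeability. The expected average of $\hat\epsilon_i^2$ is at most $\inf_{f\in V}E\{Y-f(X)\}^2$. Also $\sum\pi_i\le\dim V$ and $E(Y_i^2|X_i)\le1+\sigma^2$. Subtracting $E\epsilon_0^2$ gives the result.

The next lemma is a simple form of the fact that solutions of elliptic equations need few parameters in the interior (cf. Bebendorf and Hackbusch, 2003).

**Lemma 2.** *(Approximation of nearly harmonic functions.)* If $|u|\le1$ and $|\Delta u|\le1$ on $D_{k-1}$, then

$$\operatorname{dist}_{L^2(D_k)}(u,\mathcal P_J)\le CJ^{-2/d}\|\Delta u\|_{D_{k-1}}+C(k^2J^{-1/d})^q.$$

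**Proof.** Let $u_1=G[1_{D_{k-1}}\Delta u]$. Piecewise affine approximation of $u_1$ gives the first term. The function $u-u_1$ is bounded and harmonic on $D_{k-1}$. Its derivatives of order $q$ are therefore $O(k^{2q})$ within distance $1/\{2k(k+1)\}$ of $D_k$. If the grid cubes have smaller diameter than this, Taylor's theorem gives the second term. Otherwise the second term exceeds a positive constant and the claim is trivial.

From here through the Proposition, $m\in\mathcal M$. We use nested grids of cubes with sides $r_j=r_0N^{-j}$, $j\ge0$. Here $N\ge6$ is an integer, $\eta\in(0,1)$, and $r_0=\min\{\eta^{1/2},1/(12d)\}$. Write $tQ$ for the open concentric dilate of $Q$. For $Q$ with side $r$ and centre $x_Q$, put

$$g_Q=\sup_{4Q}|\nabla m|,\qquad A_Q=rg_Q,\qquad e_Q=A_Q^\beta r^{2+d/2}.$$

With $\beta_1=\min(\beta,1)$, call $Q$

- *flat* if $A_Q=0$ or $r^2A_Q^{\beta_1-1}>\eta$;
- *regular* if it is not flat and $|\nabla m|\ge g_Q/2$ on $2Q$;
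- *singular* otherwise.

A flat cube has $A_Q=0$ if $\beta\ge1$, and $A_Q\le Cr^{2/(1-\beta)}$ if $\beta<1$. A singular cube has $g_Q\le Cr$, because $\nabla^2m$ is bounded.

If $Q$ is not flat, define

$$u(y)=\{m(x_Q+ry)-m(x_Q)\}/A_Q,\qquad y\in(-2,2)^d.\tag{3.3}$$

Then $|\nabla u|\le1$. By (1.1), $\Delta u$ has $\beta_1$-Hölder seminorm at most $L\eta$, and its average is bounded by the divergence theorem. The interior estimates give $|\nabla^2u|\le C$ on $(-1,1)^d$. For $\beta\ge1$ they also bound $\nabla^3u$ in $L^2((-1,1)^d)$.

The *children* of $Q$ are the cubes $Q'$ of the next level such that $2Q'$ meets $2Q$. There are $O(N^d)$ of them. Each has $4Q'\subset3Q$, so that $g_{Q'}\le g_Q$ and $e_{Q'}\le e_Q$.

A cube of level zero is *active* if its double meets the support of $\chi$. By a rule to be specified, each active cube is either *continued* or *closed*. The active cubes of the next level are the children of the continued ones. Every active cube has $4Q\subset\Omega'$.

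At each level take a smooth partition of unity $\theta_Q\ge0$, formed by translating and scaling one function, with $\theta_Q$ supported in $2Q$. Let $\mathcal C_j$ be the set of continued cubes of level $j$, and put

$$\chi_0=\chi,\qquad\chi_{j+1}=\chi_j\sum_{Q\in\mathcal C_j}\theta_Q,\qquad\chi_Q=\chi_j\theta_Q\quad(Q\text{ of level }j).$$

All factors lie in $[0,1]$ and the scales are geometric, so $|\nabla^i\chi_Q|\le Cr_j^{-i}$ for $i\le2$. Moreover,

$$\chi=\chi_j+\sum_{Q\text{ closed, of level}<j}\chi_Q.\tag{3.4}$$

The next lemma uses harmonic approximation one scale at a time, as is done for critical sets by Cheeger, Naber and Valtorta (2015). The weights $g_Q^\alpha$ make a bound on the order of vanishing unnecessary.

**Lemma 3.** *(Counting singular cubes.)* Let $d\ge2$ and $\alpha,\xi\in(0,1)$. If $N$ is large enough, and then $\eta$ is small enough, every active singular $Q$ satisfies

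$$\sum_{Q'\text{ singular child of }Q}g_{Q'}^\alpha\le N^{d-1+\xi}g_Q^\alpha.$$

**Proof.** Constants in this proof do not depend on $N$ or $\eta$. We work with (3.3), so that $g_Q=1$ and the children have side $1/N$. Children with $g_{Q'}\le N^{-1/\alpha}$ contribute $O(N^{d-1})$. It suffices to show that there are $O(N^{d-1+\xi/2})$ other singular children.

The Newtonian potential of $\Delta u-\Delta u(0)$ on $(-2,2)^d$ has gradient $O(\eta)$. So $\nabla u$ is within $O(\eta)$ of a bounded harmonic vector field. Group the children into $O(N^{d\xi/2})$ blocks, the cubes $4Q'$ of a block lying in one cube of side $O(N^{-\xi/2})$. On each block, replace the harmonic field by its Taylor polynomial $P$. For a degree depending only on $\alpha$ and $\xi$, for large $N$ and for small $\eta$, we have $|\nabla u-P|\le N^{-1/\alpha}/50$ there.

Let $f=|P|^2$, and let $Q'$ be singular with $g_{Q'}>N^{-1/\alpha}$. Then $\inf_{4Q'}f\le\frac12\sup_{4Q'}f$, so

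$$\sup_{4Q'}|\nabla f|\ge cN\sup_{4Q'}f>0.$$

By Markov's inequality for polynomials, $\max_i|\partial_if|>c'Nf$ on a subset of $4Q'$ of measure at least $cN^{-d}$.

On a line parallel to the $i$th axis, $\partial_if/f$ is a sum of boundedly many terms $1/(y_i-z)$, where $z$ runs over the complex roots. So $|\partial_if|>c'Nf$ holds only on a set of length $O(1/N)$. Within a block, the set where $\max_i|\partial_if|>c'Nf$ thus has measure $O(N^{-1-(d-1)\xi/2})$. The cubes $4Q'$ have bounded overlap, so a block contains $O(N^{d-1-(d-1)\xi/2})$ of the children in question. Summing over the blocks completes the proof.

**Lemma 4.** *(Approximation on one cube.)* Let $Q$ be active with side $r$, and let $\varphi$ have two square integrable derivatives.

(a) If $\beta\ge1$, $Q$ is regular and $h$ is continuous with second primitive $h^{[2]}$, then

$$\Big|\int\chi_Qh(m)\varphi\Big|\le C\sup|h^{[2]}|\ g_Q^{-2}r^{d/2}\sum_{i=0}^2r^{i-2}\|\nabla^i\varphi\|_{2Q}.$$

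(b) Let $K=1$; or let $K\ge1$, with $Q$ regular and either $\beta\ge1$ or $d=2$. There is a space $W_Q\subset L^2(\Omega)$ of dimension at most $CK$ such that, for all $H\in\mathcal H$ and $\varphi\perp W_Q$,

$$\Big|\int\chi_QH(m)\varphi\Big|\le Ce_QK^{-\beta-2}\|\nabla^2\varphi\|_{2Q}.$$

**Proof.** For regular $Q$, pass to the coordinates of (3.3), keeping the names $\chi_Q$, $\varphi$ and $h$. Put $Z=\nabla u/|\nabla u|^2$, $Tf=\operatorname{div}(fZ)$ and $f=\chi_Q\varphi$. Since $Z\cdot\nabla u=1$, integration by parts gives

$$\int h(u)f=-\int h^{[1]}(u)\,Tf=\int h^{[2]}(u)\,T(Z\cdot\nabla f)-\int h^{[1]}(u)f\operatorname{div}Z.\tag{3.5}$$

Both $Z$ and $\nabla Z$ are bounded. If $\beta\ge1$, then $\nabla^2Z$ is bounded in $L^2$, and the last term can also be integrated by parts. This gives $\int h^{[2]}(u)T^2f$, where $\int|T^2f|\le C\sum_{i\le2}\|\nabla^i\varphi\|$. Rescaling proves (a).

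For (b), let $W_Q$ contain the functions $\chi_Qm^i$, $0\le i<\beta$. Let it also contain the piecewise affine functions on a partition of $2Q$ into $\lceil K^{1/d}\rceil^d$ equal cubes. We may then subtract from $H$ its Taylor polynomial at $m(x_Q)$. The remainder is $O(A_Q^\beta)$ on $m(2Q)$, and (3.1) proves the case $K=1$.

In the other case, the remainder is $A_Q^\beta\tilde H(u)$, where $\tilde H$ has bounded Hölder norm on a fixed interval containing the range of $u$. Add to $W_Q$ the $O(K)$ functions $\chi_Q\psi(u)$, where $\psi$ runs over the terms of scales $w\ge1/K$. By (3.2), the rest $h$ of the expansion of $\tilde H$ has $\sup|h^{[i]}|\le CK^{-\beta-i}$.

For $\beta\ge1$, the argument for (a) and (3.1) bound $|\int h(u)f|$ by $CK^{-\beta-2}\|\nabla^2\varphi\|$. For $d=2$, the first term on the right of (3.5) has the same bound. So has the second, since $\|\varphi\|\le CK^{-1}\|\nabla^2\varphi\|$ by (3.1). Rescaling produces the factor $e_Q$.

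The next two lemmas are needed only for case (c). The first shows that $m$ has almost $2\beta+2$ derivatives at a critical point, although it has only $\beta+2$ elsewhere. Its potential estimate is of the kind used by Calderón and Zygmund (1961).

**Lemma 5.** *(Smoothness near critical points.)* Let $d\ge3$, and let $\lambda\in(0,2\beta)$ not be an integer. Suppose $x_0\in\operatorname{supp}\chi$, $r\le r_0$ and $|\nabla m(x_0)|\le C_1r$. There is a polynomial $P$ of bounded degree such that, for $|x-x_0|\le r\sqrt d$,

$$|m-P|+r|\nabla m-\nabla P|\le Cr^{\lambda+2}.$$

**Proof.** Take $x_0=0$. Let $B$ be the ball of radius $1/4$, and put $\rho=|x|+r$. Say that $f$ has *order* $t$ if $|f-P|\le C\rho^t$ on $B$ for a polynomial $P$ with bounded degree and coefficients.

We have $|m-m(0)|\le C\rho^2$. Replacing $F$ by its Taylor polynomial at $m(0)$ therefore changes $F(m)$ by $O(\rho^{2\beta})$. Thus, if $m$ has order $t\le2\beta$, so has $\Delta m$.

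Next suppose $\Delta m=P_1+f$, where $P_1$ is such a polynomial, $|f|\le C\rho^t$, and $t>0$ is not an integer. The Newtonian potential of $f1_{|y|\le r}$ is $O(r^{t+2})$ everywhere. On the rest of $B$ we have $|f(y)|\le C|y|^t$. For this part, subtract from the kernel $c_d|x-y|^{2-d}$ its Taylor polynomial in $x$ of degree $j=\lfloor t\rfloor+2$. That polynomial is harmonic, and its terms are $O(|x|^i|y|^{2-d-i})$, $i\le j$. For $|y|>2|x|$ the remainder is $O(|x|^{j+1}|y|^{1-d-j})$.

Integrate separately over $|y|\le2|x|$ and $|y|>2|x|$. Since $j<t+2<j+1$, the potential is a harmonic polynomial with bounded coefficients plus $O(|x|^{t+2})$. After subtracting both potentials and a polynomial with Laplacian $P_1$, what remains of $m$ is bounded and harmonic on $B$. Expanding it at the origin shows that $m$ has order $t+2$, with a polynomial $P$ satisfying $\Delta P=P_1$.

Start from $t=\lambda-2\lfloor\lambda/2\rfloor\in(0,2)$ and alternate the two steps. We obtain $|m-P|\le C\rho^{\lambda+2}$ and $|\Delta(m-P)|\le C\rho^\lambda$. The interior gradient estimate on the ball of radius $2r\sqrt d$ completes the proof.

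Let $\beta\ge1$, choose $N$ and $\eta$ by Lemma 3 with $\alpha=\xi$, and continue every active cube that is not regular. For $0<g\le1$, call an active cube *$g$-active* if it has level zero or is a child of a continued cube with $g_Q>g$.

Flat cubes and their children have $g_Q=0$. So, by Lemma 3, the sum of $g_Q^\xi$ over the active singular cubes of side $r$ is $O(r^{1-d-\xi})$. Singular cubes also have $g_Q\le Cr$. Hence

$$\#\{g\text{-active cubes of side }r\}\le Cr^{1-d}g^{-2\xi},\quad\text{and there are none unless }r\ge cg.\tag{3.6}$$

Write $S_g=\{x\in\operatorname{supp}\chi:|\nabla m(x)|\le g\}$.

**Lemma 6.** *(Covering the nearly critical values.)* Let $d\ge3$, $\beta\ge1$, $\lambda$ be as in Lemma 5, and $R=g^{1/(\lambda+1)}$. If $w\le gR$, then $m(S_g)$ can be covered by $Cg^{1-2\xi}R^{2-d}/w$ intervals of length $w$.

**Proof.** We use the following theorem of Yomdin (1983); see also Yomdin and Comte (2004). The values that a polynomial $P$ takes at the points of a ball of radius $r$ where $|\nabla P|\le g$ can be covered by $C$ intervals of length $gr$. Here $C$ depends only on $d$ and the degree.

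For $x\in S_g$, follow the nested cubes containing $x$. Stop at the first one with $g_Q\le2g$ or with side at most $R$. All earlier cubes are singular and have $g_Q>2g$. So the stopping cube is $g$-active, and its side $r$ is at least $cR$.

For each stopping cube, $m(S_g\cap Q)$ is covered by $C$ intervals of length $gr$. This is clear if $g_Q\le2g$. Otherwise $g\le R\le Cr$ and $r^{\lambda+1}\le g$, and the claim follows from Lemma 5 and Yomdin's theorem. Since $gr\ge cw$, each stopping cube needs $O(gr/w)$ intervals of length $w$. By (3.6), the total is at most

$$C\sum_{r_j\ge cR}r_j^{2-d}g^{1-2\xi}/w\le Cg^{1-2\xi}R^{2-d}/w.$$

**Proposition.** Let $\gamma$ be as in (A) or (B), and let $m$ belong to the corresponding class. For each $J\ge1$ there is a space $W\subset L^2(\Omega)$, depending on $m$ and of dimension at most $CJ$, such that

$$\sup_{H\in\mathcal H}\operatorname{dist}_{L^2(\Omega)}\big(G[\chi H(m)],\,GW\big)\le CJ^{-\gamma}.$$

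**Proof.** If $z\perp GW$ and $\|z\|\le1$, then $\varphi=Gz$ satisfies $\varphi\perp W$ and $\|\nabla^2\varphi\|\le1$. By duality it is enough to prove, for such $\varphi$, that

$$\Big|\int\chi H(m)\varphi\Big|\le CJ^{-\gamma}.\tag{3.7}$$

*The exponent $\gamma_0$.* Let $W_0$ be spanned by the functions $\chi\psi(m)$ for all terms $\psi$ of scales $w\ge1/J$, and by the piecewise affine functions on a grid with mesh of order $\ell=J^{-1/d}$. By (3.1) and (3.2), the left side of (3.7) is $O(J^{-\beta}\ell^2)=O(J^{-\gamma_0})$. This also settles $d=1$ and case (b), where $\gamma^*=\gamma_0$.

*The case $d=2$ and case (d).* We subdivide according to a weight, in the manner of Birman and Solomyak (1967). Put $p=1/(\beta+5/2)$ and $\tau=J^{-\gamma-1/2}$. Choose $N$ and $\eta$ by Lemma 3 with $\alpha=\beta p$ and $\xi=p/4$. Continue an active cube exactly when it is not regular and $e_Q>\tau$. The process terminates. Put

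$$T_j=\sum_{Q\in\mathcal C_j}(e_Q/\tau)^p,\qquad\Sigma=\tau^{-p/2}+\sum_jT_j^{1/2}.$$

For each closed cube, apply Lemma 4(b) with $K_Q=\max\{1,(e_Q/\tau)^p\}$. This is allowed, since $K_Q=1$ if $Q$ is not regular. Let $W$ be the sum of the spaces $W_Q$.

The sum of the $K_Q$ is $O(\tau^{-p})$ at level zero and $O(T_j)$ at level $j+1$. Hence $\dim W\le C\Sigma^2$. Also $e_QK_Q^{-\beta-2}\le\tau K_Q^{1/2}$, and the doubles of the cubes of one level have bounded overlap. By (3.4) and the Cauchy–Schwarz inequality at each level, the left side of (3.7) is at most $C\tau\Sigma$. It remains to show that $\Sigma\le CJ^{1/2}$. Note that $\tau^{-p}\le J$.

In case (d) the continued cubes are singular, so $|\nabla m|\le Cr_j$ on them. By (iv) there are $O(1/r_j)$ of them at level $j$. Therefore

$$T_j\le CJr_j^{\,p(2\beta+2+d/2)-1}.$$

The exponent is positive, and so $\Sigma\le CJ^{1/2}$.

For $d=2$ we have $e_Q^p=g_Q^\alpha r^{1+p/2}$. By Lemma 3, singular children of singular cubes contribute at most $N^{-p/4}T_{j-1}$ to $T_j$. Any other member of $\mathcal C_j$ is flat or is a child of a flat cube. For $\beta\ge1$ there are no such members, and we are done.

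For $\beta<1$ there are $O(r_j^{-2})$ such members, each with $\tau<e_Q\le Cr_j^{1+2/(1-\beta)}$. With $\nu=\beta+2-1/(1-\beta)$, this gives

$$T_j\le N^{-p/4}T_{j-1}+C\tau^{-p}r_j^{-2p\nu}\,1\{r_j^{1+2/(1-\beta)}\ge c\tau\}.$$

If $\beta>\beta_*$, then $\nu<0$, and the last term decreases geometrically from $O(J)$. If $\beta<\beta_*$, then $\nu>0$ and $\gamma=1/(1-\beta)$. The last term now increases geometrically, but it vanishes once $r_j<cJ^{-1/2}$. Its largest value is $O(\tau^{-p}J^{p\nu})=O(J)$. In both cases, taking square roots and summing gives $\Sigma\le CJ^{1/2}$.

*Case (c).* Here $\gamma=\beta+2$. There may now be too many cubes to treat separately, so cubes on which $m$ takes the same values will share their basis functions. Put $s=(2-2/d)/\beta$. We choose $a<1$, a non-integer $\lambda<2\beta$ and $\xi>0$ such that

$$\frac{d-2}{\lambda+1}+2\xi<a,\qquad s\Big(a+\frac1{\lambda+1}\Big)<1-a,\tag{3.8}$$

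and such that $\kappa=(1-a)(\beta+2)-\xi$ satisfies

$$\kappa>7/2\quad\text{if }d\ge4;\qquad\kappa>3\ \text{ and }\ s<1-a\quad\text{if }d=3.\tag{3.9}$$

To see that this is possible, it suffices to check (3.9) and the second part of (3.8) at the limiting values $\lambda=2\beta$, $\xi=0$ and $a=(d-2)/(2\beta+1)$. The latter becomes $s(d-1)<2\beta+3-d$. It holds because $\beta\ge d/2$ makes the left side less than 4, while the right side is at least 4. The limiting value of $\kappa$ is

$$(2\beta+3-d)(\beta+2)/(2\beta+1),$$

which increases with $\beta$. It exceeds $7/2$ at $\beta=d/2+2$. At $\beta=d-1$ it equals $(d+1)^2/(2d-1)$, which is $16/5$ for $d=3$ and at least $25/7$ for $d\ge4$. Finally, for $d=3$ we have $s\le2/3<4/5\le1-a$.

For each scale $w\in[J^{-1-s},J^{-1})$ put $g=g(w)=(Jw)^{1/(1-a)}$. Form $W$ by adding to $W_0$ the functions $\chi\psi(m)$ for those wavelets $\psi$ of scale $w$ whose support meets $m(S_g)$. Since $g\ge J^{-s/(1-a)}$, the second part of (3.8) gives $w\le gR$. By Lemma 6, the number of functions added at scale $w$ is at most

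$$CJg^{\,a-2\xi-(d-2)/(\lambda+1)}.$$

The values $g(w)$ form a geometric sequence below one, so $\dim W\le CJ$.

Let $h_w$ be the sum of the terms of $H$ at scale $w$ that were not used in $W$. By (3.1) and (3.2), the scales $w<J^{-1-s}$ contribute $O(J^{-(1+s)\beta}\ell^2)=O(J^{-\beta-2})$ to (3.7).

At each remaining scale, $h_w(m)$ vanishes on $S_g$. Use (3.4) with the rule that led to (3.6). For large $j$, $\chi_j$ is supported in $S_g$, and so is every $\chi_Q$ with $g_Q\le g$. Only regular, $g$-active cubes with $g_Q>g$ remain. Lemma 4(a), (3.1), (3.2), (3.6) and the Cauchy–Schwarz inequality give

$$\begin{aligned}\Big|\int\chi h_w(m)\varphi\Big|&\le Cw^{\beta+2}g^{-2-\xi}\sum_{r_j\ge cg}r_j^{1/2}(1+\ell^2/r_j^2)\\&\le CJ^{-\beta-2}\big(g^{\kappa-2}+\ell^2g^{\kappa-7/2}\big).\end{aligned}$$

For $d\ge4$, (3.9) shows that the sum over $w$ is $O(J^{-\beta-2})$. For $d=3$, (3.9) gives $g\ge1/J$, so that $\ell^2g^{-1/2}\le1$. The bracket is then at most $2g^{\kappa-3}$, which is also summable. This proves (3.7).

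**Proof of (A) and (B) in Section 2.** Fix $m^\circ$ in the class, with nonlinearity $F$. Put

$$\zeta=\|m-m^\circ\|,\qquad\delta_k=J_k^{-\gamma},\qquad b=1-2/(d\gamma).$$

The definitions of $\gamma_0$ and $\gamma^*$ give $0<b<1$ and $b\le\beta$. Condition on the earlier stages and write $v=\hat m_{k-1}$. The functions

$$m^\circ-G[\chi F(v)]\qquad\text{and}\qquad G[\chi H(v)]-G[\chi H(m^\circ)],\quad H\in\mathcal H,$$

are uniformly bounded, and their Laplacians on $D_{k-1}$ are $O(|v-m^\circ|^b)$. Note that $q/d>\gamma$ and $J_k^{-2/d}=\delta_k^{1-b}$. By Lemma 2 and Jensen's inequality, for $J$ of order $J_k$ these functions lie within

$$C\big(\delta_k+\delta_k^{1-b}\|v-m^\circ\|_{D_{k-1}}^b\big)\tag{3.10}$$

of $\mathcal P_J$ in $L^2(D_k)$.

Apply the Proposition to $m^\circ$ with $J=cJ_k$, where $c$ is so small that $GW+\mathcal P_J$ has dimension at most $J_k$. Every member of $\mathcal K_k$ is within (3.10) of this space. By the choice of $U_k$, it is also within (3.10) of $U_k$, with a larger constant. If $cJ_k<1$, the last statement holds trivially. Since $G[\chi F(v)]/L\in\mathcal K_k$, it follows that $m^\circ$ is within (3.10) of $V_k$.

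Now apply Lemma 1. The integrals outside $D_k$ cancel, $2^{-k}\dim V_k=O(\delta_k^2)$, and truncation does not increase the error. With $E_k=E\|\hat m_k-m\|_{D_k}^2$, assumption (i) and Jensen's inequality give

$$E_k\le C\big\{\zeta^2+\delta_k^2+\delta_k^{2(1-b)}(E_{k-1}+\zeta^2)^b\big\}.$$

Since $\delta_{k-1}\le C\delta_k$, the ratios $x_k=E_k/(\zeta^2+\delta_k^2)$ satisfy $x_k\le C(1+x_{k-1}^b)$ and $x_0\le C$. They are bounded because $b<1$. At the last stage $2^k$ is of order $n$, and (2.2) follows.

**Proof of (C) in Section 2.** We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form. Suppose a class contains $f_0+\sum\omega_if_i$ for all $\omega_i\in\{0,1\}$. If the $f_i$ have disjoint supports and $n\|f_i\|^2\le C$, the minimax risk is at least $c\sum\|f_i\|_D^2$.

First let $\phi\ne0$ be smooth and supported in $(0,1)$. Take $m(x)=\mu(x_1)$, where

$$\mu(t)=t/6+ch^{\beta+2}\sum_{0\le i<\lfloor1/h\rfloor}\omega_i\,\phi(t/h-i).$$

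For small $c$ we have $|m|\le1$ and $\mu'\ge1/12$, and $\mu^{-1}$ has bounded derivatives up to order $\lceil\beta\rceil+1$. The function $\mu''$ has $\beta$-Hölder norm $O(c)$. Hence so has $F=\mu''\circ\mu^{-1}$, and $m\in\mathcal M'$. The choice $h=n^{-1/(2\beta+5)}$ gives the lower bound $cn^{-(2\beta+4)/(2\beta+5)}$.

Next let $\beta<1$, $s=2/(1-\beta)$ and $\Phi(x)=(1-|x|^2)_+^s$. Direct calculation gives $\Delta\Phi=f(\Phi)$ on $\mathbb R^d$, where

$$f(t)=4s(s-1)t^\beta-2s(2s-2+d)t^{(1+\beta)/2},\qquad0\le t\le1.$$

Extend $f$ continuously by constants. Place of the order of $h^{-d}$ disjoint balls of radius $h$ in $D$, with centres $z_i$, and put

$$m(x)=A\sum_i\omega_i\Phi\{(x-z_i)/h\},\qquad A=ch^s.$$

All these functions satisfy (1.1) with $F(t)=Ah^{-2}f(t/A)$, whose $\beta$-Hölder norm is $O(c^{1-\beta})$. They belong to $\mathcal M$ for small $c$. The choice $h=n^{-1/(2s+d)}$ gives the lower bound $cn^{-2s/(2s+d)}$. This is the rate with $\gamma=2/\{d(1-\beta)\}$, and (C) follows.

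**Proof of (D) in Section 2.** Let $z$ run over the integer vectors with all coordinates in $[1/h,2/h]$. Their number $I$ is of order $h^{-d}$. The functions $f_z(x)=\cos(\pi z\cdot x)$ are orthogonal on $D$, with $\|f_z\|_D^2=2^{d-1}$. Put

$$m_{z,\pm}(x)=\frac{z\cdot x}{6\sqrt d\,|z|}\pm Af_z(x),\qquad A=ch^{\beta+2}.$$

For small $c$, each is a function of $z\cdot x/|z|$ with slope at least $1/(12\sqrt d)$. It belongs to $\mathcal M'$ by the first argument for (C).

Given the design, a linear estimator is a linear map $S:\mathbb R^n\to L^2(D)$. Let $\mathbf f_z=(f_z(X_i))_{i\le n}$ and $t_z=\langle S\mathbf f_z,f_z\rangle/\|f_z\|_D^2$. Averaged over the two signs, the integrated squared bias at $m_{z,\pm}$ is at least $A^2(1-t_z)^2$. Since $|\mathbf f_z|^2\le n$, Bessel's inequality shows that the integrated variance is

$$\sigma^2\operatorname{tr}(S^*S)\ge\sigma^2n^{-1}\sum_zt_z^2.$$

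The risk averaged over all the $m_{z,\pm}$ is therefore at least

$$I^{-1}\sum_z\big\{A^2(1-t_z)^2+\sigma^2It_z^2/n\big\}\ge\tfrac12\min(A^2,\ \sigma^2I/n).$$

Taking $h=n^{-1/(2\beta+4+d)}$ completes the proof.
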